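# Identifiability of Bayesian Observers Beyond One Dimension

Claude

*Autonomous unpublished manuscript*

## Contents

1. Setting and Results
2. Explicitly Solvable Encodings
3. Proofs of the Identifiability Theorems
4. Motor Noise and Scope of the Results

## 1 Setting and Results

Hahn, Wang and Wei [8] showed that, for a scalar stimulus, the prior and the loss function of a Bayesian observer are confounded at low noise. A change in the loss exponent is undone, to order $\sigma^2$, by multiplying the prior by a power of the encoding slope $F'$. They separate the two using a second noise level and the $\sigma^4$ term of the bias.

Here, we ask which property of the encoding makes this exchange possible. One dimension cannot reveal it, because there every encoding has it. For stimuli of dimension $d\ge2$, such as position, velocity or color, we show that it is an identity among six discrimination thresholds on a triangle, and we find all Fisher metrics that satisfy it. Divisive normalization is among the solutions. Almost every encoding lies at the opposite extreme: the leading-order bias and covariance at one noise level determine both the prior and the whole loss function, with no parametric assumption on either.

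### 1.1 Model and Regularity Assumptions

A model is a triple $\langle F,\pi,\ell\rangle$ on an open convex stimulus space $\mathcal X\subseteq\mathbb R^d$. Unless stated otherwise, $d\ge2$. The letter $A$ denotes constants that may change from line to line.

1. The encoding $F:\mathcal X\to\mathbb R^N$, $N\ge d$, is $C^3$ with bounded derivatives of orders 1 to 3, and $|F(x)-F(y)|\ge|x-y|/A$.
2. The prior density $\pi$ is positive, and $\log\pi$ is $C^2$ with bounded first and second derivatives.
3. The loss $\ell:\mathbb R^d\to[0,\infty)$ is even, convex, of polynomial growth, and zero only at $0$. We also allow $\ell=-\delta_0$, which stands for the MAP estimator (maximized over $\overline{\mathcal X}$).

A stimulus $\theta$ is encoded as $m=F(\theta)+\sigma\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_N)$. The response is

$$\hat\theta(m)\in\arg\min_{a\in\mathbb R^d}\int\ell\Big(\frac{a-x}{\sigma}\Big)P(dx\mid m).$$

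Only $F/\sigma$ matters for behavior, so two models can be compared at a common $\sigma$. At a single noise level, dividing the error by $\sigma$ is a choice of units.

This choice has no effect on a *homogeneous* loss, one with $\ell(tv)=t^{\tilde p}\ell(v)$ for $t>0$. Examples are the $L_p$ losses $\ell_{p,Q}(v)=(v^\top Qv)^{p/2}$, with $p\ge1$ and $Q$ positive definite, for which $\tilde p=p$. We put $\ell_{0,Q}=-\delta_0$. Its degree is $\tilde p=-d$, which accounts for the convention $\tilde p=-1$ in [8].

### 1.2 Bias and Variability

Let $g=DF^\top DF$ be the Fisher metric, let $\Sigma=g^{-1}$, and write $g_\theta(v)=v^\top g(\theta)v$. Define the symmetric tensor $C$ by

$$C(v,v,v)=\tfrac12\,\partial_v g_\theta(v)=DFv\cdot D^2F(v,v).$$

Repeated indices are summed, indices are raised with $\Sigma$, and $(\operatorname{tr}C)_k=\Sigma^{ij}C_{ijk}$. With $\phi_\Sigma$ the density of $\mathcal N(0,\Sigma)$, set

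$$H=D^2(\ell*\phi_\Sigma)(0),\qquad T=D^4(\ell*\phi_\Sigma)(0),\qquad \omega_\ell=gH^{-1}\big(T_{ijkl}C^{jkl}\big)_{i}.\tag{1}$$

**Lemma 1.** *As $\sigma\to0$, the response has covariance $\sigma^2\Sigma+O(\sigma^3)$ and bias $\sigma^2b+O(\sigma^3)$, where*

$$b=\Sigma\nabla\log\pi+\operatorname{div}\Sigma-\tfrac12\Sigma\,\omega_\ell.\tag{2}$$

*The decoding function $f(y):=\hat\theta(F(y))$ satisfies*

$$f(y)=y+\sigma^2c(y)+O(\sigma^3),\qquad gc=\nabla\log\pi-\tfrac12(3\operatorname{tr}C+\omega_\ell).\tag{3}$$

*The remainders are uniform in the stimulus if $\mathcal X=\mathbb R^d$.*

The proof is in Section 3.5. For $d=1$ and an $L_p$ loss, (2) is the formula of Hahn and Wei [9].

Following [8, Theorem S9], we call two models *confounded* on an open set $U$ if their biases and covariances there differ by $o(\sigma^2)$. By Lemma 1, $\langle F,\pi,\ell\rangle$ and $\langle F^*,\pi^*,\ell^*\rangle$ are confounded on $U$ exactly when

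$$g^*=g\quad\text{and}\quad\nabla\log(\pi^*/\pi)=\tfrac12(\omega_{\ell^*}-\omega_\ell)\qquad\text{on }U.\tag{4}$$

A change of prior can therefore absorb only a gradient. It cannot alter $\operatorname{curl}\omega:=(\partial_i\omega_j-\partial_j\omega_i)_{ij}$.

### 1.3 Main Theorems

**Theorem 1 (Encodings that confound prior and loss).** *For an encoding $F$, the following are equivalent.*

*(a) For every prior $\pi$ and all homogeneous losses $\ell,\ell^*$, some prior $\pi^*$ makes $\langle F,\pi,\ell\rangle$ and $\langle F,\pi^*,\ell^*\rangle$ confounded on $\mathcal X$.*

*(b) There are exponents $p\ne p^*$, with $\{p,p^*\}\neq\{0,2\}$, such that for each $Q$ in a nonempty open set, some pair of priors makes $\ell_{p,Q}$ and $\ell_{p^*,Q}$ confounded on $\mathcal X$.*

*(c) There are a function $u$ and a quadratic form $K$ with constant coefficients such that*

$$g_\theta(v)=e^{2u(\theta)}K(v,\theta\wedge v),\qquad(\theta\wedge v)_{ij}:=\theta_iv_j-\theta_jv_i.$$

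*(d) For all $x,y,z\in\mathcal X$,*

$$g_x(y-x)\,g_y(z-y)\,g_z(x-z)=g_y(y-x)\,g_z(z-y)\,g_x(x-z).$$

*When these hold, the prior in (a) is $\pi^*\propto\pi\,e^{(\tilde p^*-\tilde p)u/2}$.*

The discrimination threshold at $\theta$ in a unit direction $v$ is proportional to $g_\theta(v)^{-1/2}$, so (d) can be tested without any estimation data. Going around a triangle, one measures the threshold along each side at both of its ends. The product over the starting points must equal the product over the end points. For $d=1$ this always holds, with $e^u=F'$, and we recover the transformation of [8].

As in [8], we define "almost every encoding" through a Gaussian measure. We need a quantitative form of nondegeneracy.

**Assumption G.** *$F$ is a Gaussian random field with $C^3$ paths. Let $J(\theta)$ list its distinct partial derivatives of orders 1 to 3. For each ball $U\subseteq\mathcal X$ there is $\gamma>0$ such that, for all large $n$, there are $\theta_1,\dots,\theta_n\in U$ for which the covariance matrix of $(J(\theta_1),\dots,J(\theta_n))$ is at least $n^{-\gamma}I$.*

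Random Fourier perturbations of a fixed encoding satisfy this (Section 3.3). Almost sure statements refer to the event that $F$ is an encoding.

Call two losses *equivalent* if $\nabla\ell^*=P\nabla\ell$ for a constant invertible matrix $P$. For instance, all quadratic losses are equivalent, and losses of different degrees are not. Equivalent losses give the same estimate for every posterior density, so no experiment can separate them.

**Theorem 2 (Nonparametric identifiability).** *Under Assumption G, almost every encoding $F$ has the following property. For all $\pi$ and $\ell$, if $\langle F,\pi,\ell\rangle$ is confounded with any model $\langle F^*,\pi^*,\ell^*\rangle$ on a ball $U$, however small, then $\ell^*$ is equivalent to $\ell$, and $g^*=g$ and $\pi^*\propto\pi$ on $U$.*

Theorem 2 compares fixed smooth models as the noise vanishes. A rival prior tuned to the actual noise level might still imitate the data through structure at scale $\sigma$. The next theorem rules this out.

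**Theorem 3 (Exact identifiability at a fixed noise level).** *Let $\mathcal X=\mathbb R^d$ and $N=d$. Let $\langle F,\pi,\ell\rangle$ be a model and $\ell^*$ a loss with $\operatorname{curl}\omega_{\ell^*}\not\equiv\operatorname{curl}\omega_\ell$. There is $\sigma_0>0$ such that, at each $\sigma<\sigma_0$, no observer with loss $\ell^*$ has the same response distributions. The rival encoding may be any continuous injection $\mathbb R^d\to\mathbb R^d$. The rival prior may be any probability measure (any continuous density, for a MAP rival). Both may depend on $\sigma$.*

By Lemma 2 below, for almost every $F$ the curl hypothesis holds for all inequivalent pairs. For a finite set of exponents, as in [8], a single sufficiently small noise level then determines the exponent exactly, whatever the prior.

**Note on Earlier Work.** Acerbi, Ma and Vijayakumar [1] studied the degeneracy of observer models numerically. The theorems of [8] concern $d=1$ and finitely many exponents.

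Bias expansions for Bayes estimators go back at least to Hartigan [10]. It is known that a prior with a prescribed second-order effect exists only under an integrability condition [6, 14, 17]. In particular, Okudo and Yano [13] obtained (4) for the posterior mean and the MAP estimator, the pair excluded in (b). Yano [17] treats smooth losses with a nondegenerate Hessian, which among $L_p$ losses covers only $p=2$. We therefore do not claim the integrability principle. To our knowledge, the classification in Theorem 1 and the recovery of the loss in Theorems 2 and 3 are new.

## 2 Explicitly Solvable Encodings

Here, we illustrate both sides of Theorem 1. Each map is restricted to a bounded domain on which it is an encoding. The identities (5)–(6) used below are collected in Section 3.1.

### 2.1 Divisive Normalization and Conformal Maps (Prior and Loss Confounded)

Let $y=B\theta+y_0$ be a linear drive, and let $w(\theta)>0$ be affine. Two standard forms of divisive normalization [4] give

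$$F=\frac yw:\quad g_\theta(v)=\frac{|wBv-(\nabla w\cdot v)y|^2}{w^4},\qquad\qquad F=\frac y{|y|}:\quad g_\theta(v)=\frac{|y|^2|Bv|^2-(y\cdot Bv)^2}{|y|^4}.$$

Both numerators are unchanged when $\theta$ moves in the direction $v$, so (d) holds. All powers of all norms are confounded, through $\pi^*\propto\pi w^{\tilde p-\tilde p^*}$ and $\pi^*\propto\pi|y|^{\tilde p-\tilde p^*}$ respectively. Condition (d) also holds whenever $g=e^{2u}I$, as for the complex-logarithmic retinotopic map [15].

### 2.2 Cubic Shear (Exponent Given by the Curl of the Bias)

Take $F(\theta)=(\theta_1,\theta_2+\theta_1^3/3)$ and $Q=I$. Near the origin,

$$\Sigma=I+O(|\theta|^2),\qquad\operatorname{div}\Sigma=(0,-2\theta_1),\qquad C(v,v,v)=2\theta_1v_1^2v_2+O(|\theta|^3).$$

At $\Sigma=I$, rotation invariance and (6) give $\omega_\ell=\frac{3(\tilde p-2)}{d+2}\operatorname{tr}C$. Hence $\omega_\ell=\frac{\tilde p-2}{2}(0,\theta_1)+O(|\theta|^3)$. By (2), for every prior,

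$$(\partial_1b_2-\partial_2b_1)(0)=-\frac{\tilde p+6}{4}.$$

### 2.3 Weber's Law in Two Coordinates (Exponent Identifiable)

The logarithmic encoding supplies the main unidentifiable example of [8]. Two copies of it behave differently. Let $F=(\log\theta_1,\log\theta_2)$, $Q=I$ and $p\geq 1$. Then $H$ is diagonal, and (1) and (5) give $\omega_i=-\partial_i\log H_{ii}$, with no summation.

Put $\delta=\log(\theta_1/\theta_2)$ and $k=p/2-1$. For $Z\sim\mathcal N(0,\Sigma)$ we have $H_{ii}=2\,\partial\,\mathbb E|Z|^p/\partial\Sigma_{ii}$. In polar coordinates,

$$\log\frac{H_{11}}{H_{22}}=\log\frac{\int_0^{2\pi}(1+\tanh\delta\cos\varphi)^k(1+\cos\varphi)\,d\varphi}{\int_0^{2\pi}(1+\tanh\delta\cos\varphi)^k(1-\cos\varphi)\,d\varphi}=k\delta-\frac{k(k+1)(k+2)}{24}\delta^3+O(\delta^5).$$

Therefore

$$\theta_1\theta_2\,(\partial_1\omega_2-\partial_2\omega_1)=\frac{p(p^2-4)}{32}\,\delta+O(\delta^3),$$

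which separates $p=1,2,4,6,\dots$ for every prior. The mean and the MAP estimator remain confounded, since $\operatorname{tr}C=(-1/\theta_1,-1/\theta_2)$ is a gradient. The exclusion of $\{0,2\}$ in Theorem 1(b) is thus necessary.

## 3 Proofs of the Identifiability Theorems

### 3.1 Properties of the Smoothed Loss

For a convex loss, $D^2(\ell*\phi_\Sigma)$ is positive definite everywhere. Otherwise some nonnegative measure $\partial_v^2\ell$ would vanish, and $\ell$ would be affine on the line $\mathbb Rv$. For the MAP estimator, direct differentiation gives $H=\phi_\Sigma(0)g$ and $\omega_\ell=-3\operatorname{tr}C$.

Both $H$ and $T$ are analytic in $\Sigma$. The heat equation gives the derivative of $H$ in a direction $\dot\Sigma$:

$$\dot H_{ij}=\tfrac12T_{ijkl}\dot\Sigma^{kl}.\tag{5}$$

For a homogeneous loss, $H(t\Sigma)=t^{\tilde p/2-1}H(\Sigma)$, so

$$T_{ijkl}\Sigma^{kl}=(\tilde p-2)H_{ij}.\tag{6}$$

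Inserting this in (1) shows that, for homogeneous losses,

$$C(v,v,v)=(\lambda\cdot v)\,g_\theta(v)\ \text{ for all }v\quad\Longrightarrow\quad\omega_\ell=(\tilde p-2)\lambda.\tag{7}$$

Finally, for $Z\sim\mathcal N(0,\Sigma)$, Gaussian integration by parts gives

$$\mathbb E[\nabla\ell(Z)Z^\top]=H\Sigma,\qquad\mathbb E[\nabla\ell(Z)\,C(Z,Z,Z)]=H\Sigma\,(3\operatorname{tr}C+\omega_\ell).\tag{8}$$

### 3.2 Proof of Theorem 1

We use the classical description of Killing tensors of flat space [16]. If a smooth field of quadratic forms $k_\theta(v)$ on a convex open set is unchanged when $\theta$ moves in the direction $v$, then $k_\theta(v)=K(v,\theta\wedge v)$ for a constant quadratic form $K$. These fields form a finite-dimensional space, so mollification extends the statement to continuous $k$.

*(c) ⇔ (d).* Under (c), for $x\ne y$,

$$\frac{g_y(y-x)}{g_x(y-x)}=e^{2u(y)-2u(x)},\tag{9}$$

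which gives (d). Conversely, (d) says that the left side of (9) is a multiplicative cocycle. Fixing a base point yields a function $u$ satisfying (9). It is continuous away from the base point, and a change of base point shows that it is continuous everywhere. By (9), $e^{-2u}g$ is a Killing tensor.

*(c) ⇒ (a).* Differentiating along a line gives $C(v,v,v)=(\nabla u\cdot v)g_\theta(v)$. Thus $\nabla u=3\operatorname{tr}C/(d+2)$, which is bounded and has a bounded continuous derivative. By (9), $u$ is bounded too. So $\pi^*\propto\pi e^{(\tilde p^*-\tilde p)u/2}$ is an admissible prior, and it satisfies (4) by (7).

*(a) ⇒ (b)* is immediate.

*(b) ⇒ (c).* The idea is to let $Q$ degenerate to rank one. The field $\omega$ then becomes a rational function of the remaining direction, and the highest pole of its curl must cancel.

**Step 1: The rank-one limit.** By (4), $\omega_{\ell_{p,Q}}-\omega_{\ell_{p^*,Q}}$ is curl-free for an open set of $Q$. The substitution $v\mapsto Q^{1/2}v$ shows that its curl is analytic in $Q$. It is therefore curl-free for all positive definite $Q$.

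Formula (1) makes sense with an odd vector-valued tempered distribution $\psi$ in place of $\nabla\ell$, provided $D(\psi*\phi_\Sigma)(0)$ is invertible. The result depends only on the linear span of the components of $\psi$, and it is covariant under linear changes of coordinates.

Fix $\xi\ne0$ and $p\ge1$. Choose linear coordinates with $v_1=\xi\cdot v$, and let $Q=\operatorname{diag}(1,\eta^2,\dots,\eta^2)$. We may use

$$\psi_\eta=(v_1,\ a_\eta v_2,\dots,a_\eta v_d)\,(v^\top Qv)^{p/2-1},$$

with $a_\eta=1$ if $p>1$ and $a_\eta=1/(2\log(1/\eta))$ if $p=1$. As $\eta\to0$, in the sense of tempered distributions,

$$\psi_\eta\to\big(\Xi(v_1),\ v_2\chi(v_1),\dots,v_d\chi(v_1)\big),\qquad\Xi(r)=\operatorname{sign}(r)|r|^{p-1}.$$

For $p>1$ this holds by dominated convergence, with $\chi(r)=|r|^{p-2}$. For $p=1$ it holds with $\chi=\delta_0$, because $\int_{-1}^1(r^2+\eta^2a^2)^{-1/2}dr=2\log(1/\eta)+O(1+|\log a|)$ for $a>0$.

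The span of the limiting components depends only on the direction of $\xi$. So, at a given stimulus, we can evaluate (1) in coordinates where $g=I$ and $\xi$ is a positive multiple of $e_1$. With expectations taken under $\mathcal N(0,1)$, the matrix of first derivatives is $\operatorname{diag}(\mathbb E\Xi',\mathbb E\chi,\dots,\mathbb E\chi)$, which is invertible. The third derivatives contracted with $C$ give

$$(C_{111}\mathbb E\Xi''',\ 3C_{112}\mathbb E\chi'',\dots,3C_{11d}\mathbb E\chi'').$$

Both $\Xi'$ and $\chi$ are homogeneous of degree $p-2$. As in (6), $\mathbb E\Xi'''=(p-2)\mathbb E\Xi'$ and $\mathbb E\chi''=(p-2)\mathbb E\chi$. Hence $\omega_{\ell_{p,Q}}\to(p-2)\nu_\xi$ locally uniformly, where $\nu_\xi=(C_{111},3C_{112},\dots,3C_{11d})$. In the original coordinates,

$$\nu_\xi=\frac{3\,C(\Sigma\xi,\Sigma\xi,\cdot)}{s}-\frac{2t\,\xi}{s^2},\qquad s=\xi^\top\Sigma\xi,\quad t=C(\Sigma\xi,\Sigma\xi,\Sigma\xi).$$

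Locally uniform limits of curl-free fields are curl-free. If both exponents are at least 1, then $\operatorname{curl}\nu_\xi=0$. If $p^*=0$, say, then $p\ne2$ and $(p-2)\operatorname{curl}\nu_\xi=-3\operatorname{curl}\operatorname{tr}C$. In either case, $\operatorname{curl}\nu_\xi$ does not depend on $\xi$.

**Step 2: The triple pole.** Fix $\theta$, and regard all quantities as polynomials in $\xi$. Gradients are still taken in $\theta$. We have

$$s^3\operatorname{curl}\nu_\xi\equiv4t\,\nabla s\wedge\xi\pmod s.$$

By Step 1, $s$ divides every entry of $t\,\nabla s\wedge\xi$. Contract the first index with $\Sigma\xi$, and use $\Sigma\xi\cdot\nabla s=-2t$ and $\Sigma\xi\cdot\xi=s$. It follows that $s$ divides $t^2\xi_j$ for every $j$.

A positive definite quadratic form in $d\ge2$ variables is irreducible over $\mathbb R$, so $s$ divides $t$. That is, $C(v,v,v)=(\lambda\cdot v)g_\theta(v)$ for some $\lambda(\theta)$.

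Now (4), (7) and $\tilde p\ne\tilde p^*$ show that $\lambda=\nabla u$ for some $u$. Then $\partial_v\big(e^{-2u}g_\theta(v)\big)=0$. So $e^{-2u}g$ is a Killing tensor, and (c) follows. ∎

### 3.3 Proof of Theorem 2

The main step is the following.

**Lemma 2.** *Under Assumption G, almost surely, any two losses with $\operatorname{curl}\omega_\ell=\operatorname{curl}\omega_{\ell^*}$ on some ball are equivalent.*

*Proof of Theorem 2.* By (4), $g^*=g$ and the two curls agree on $U$. By Lemma 2, the losses are equivalent. Then $\omega_{\ell^*}=\omega_\ell$, and (4) gives $\pi^*\propto\pi$ on $U$. ∎

In Lemma 2, one null set must serve an infinite-dimensional family of losses. We obtain it from the next lemma. It is a probabilistic version of the principle that generic smooth functions satisfy no analytic differential equation (compare Le Gal [12]). The counting of analytic functions in its proof is that of Kolmogorov and Tikhomirov [11].

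**Lemma 3.** *Let $J:\mathcal X\to\mathbb R^D$ be a continuous Gaussian field with the covariance bound of Assumption G. Almost surely, the following holds for every $\theta_0$ and every function $E$ analytic near $J(\theta_0)$. If $E\circ J=0$ near $\theta_0$, then $E=0$ near $J(\theta_0)$.*

*Proof of Lemma 2.* Each entry of $\operatorname{curl}(\omega_\ell-\omega_{\ell^*})$ is an analytic function of $J=(DF,D^2F,D^3F)$, and is affine in $D^3F$. By Lemma 3, these functions vanish on an open set of values of $J$. On that set, $\Sigma$ ranges over an open set $O$, which we shrink to be connected.

For $\Sigma\in O$, write $\omega_\ell-\omega_{\ell^*}=\Phi(C)$, and view the linear map $\Phi$ as a symmetric trilinear map into $\mathbb R^d$. Adding $w\otimes\xi^{\otimes3}$ to $D^3F$ adds $\xi\wedge\Phi(\xi,\xi,\eta)$ to the curl, where $\eta=DF^\top w$ is arbitrary. Hence

$$\xi\wedge\Phi(\xi,\xi,\eta)=0\quad\text{for all }\xi,\eta.$$

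Taking $\eta=\xi$ gives $\Phi(\xi,\xi,\xi)=q(\xi)\xi$ for a quadratic form $q$. Differentiating gives $3\Phi(\xi,\xi,\eta)=q(\xi)\eta+(\partial_\eta q)\xi$. So $q(\xi)\,\xi\wedge\eta=0$ for all $\xi,\eta$. As $d\ge2$, we get $q=0$ and $\Phi=0$.

Thus $H^{-1}T=(H^*)^{-1}T^*$ on $O$. By (5), $P=H^*H^{-1}$ is constant on $O$. The odd tempered distribution $\Psi=\nabla\ell^*-P\nabla\ell$ then satisfies $D(\Psi*\phi_\Sigma)(0)=0$ for all $\Sigma\in O$.

Differentiate this repeatedly in $\Sigma$ and use the heat equation. All derivatives of $\Psi*\phi_\Sigma$ of odd order vanish at $0$. Those of even order vanish by parity. The function $\Psi*\phi_\Sigma$ is entire, so it is zero. Taking Fourier transforms gives $\Psi=0$. ∎

*Proof of Lemma 3.* Fix a closed cube $B\subset\mathbb R^D$ of half-side $r$, a ball $U\subseteq\mathcal X$, and a bound $M$, all with rational data. Let $\mathcal E$ consist of the functions that are holomorphic and bounded by $M$ on the concentric polydisc of radius $4r$, are real at real points, and have $\max_B|E|=1$. There are countably many such choices. It therefore suffices to show that the event

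$$J(U)\subseteq B\quad\text{and}\quad E\circ J=0\text{ on }U\text{ for some }E\in\mathcal E\tag{10}$$

is null.

By Montel's theorem, $\mathcal E$ is compact, and it does not contain $0$. So there are $k$ and $c_0>0$ such that every $E\in\mathcal E$ has, at every point of the doubled cube $2B$, a derivative of order at most $k$ and modulus at least $c_0$.

Let $\zeta\sim\mathcal N(0,I_D)$. We claim that for small $\rho$, uniformly in $E\in\mathcal E$ and $z\in\mathbb R^D$,

$$\mathbb P\big(z+\rho\zeta\in B,\ |E(z+\rho\zeta)|\le\rho^{k+1}\big)\le\tfrac12.\tag{11}$$

Choose $R$ with $\mathbb P(|\zeta|>R)\le1/4$. If $|\zeta|\le R$, the event forces $z\in2B$. The Taylor polynomial of degree $k$ of $\zeta\mapsto E(z+\rho\zeta)$ has a coefficient of size at least $\rho^k/A$, and the remainder is $O(\rho^{k+1})$. So the event requires a polynomial of degree at most $k$, with largest coefficient 1, to be $O(\rho)$ at $\zeta$. Such polynomials form a compact set and have null zero sets. The probability of this therefore tends to $0$ uniformly, which proves (11).

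Next, the Taylor series of members of $\mathcal E$ converge geometrically on $B$. Truncating at degree $O(\log(1/\delta))$ and rounding the coefficients gives a $\delta$-net of $\mathcal E$, in the supremum norm on $B$, of size $\exp O(\log^{D+1}(1/\delta))$. We may take the net inside $\mathcal E$.

Take $\theta_1,\dots,\theta_n$ from Assumption G, and put $\rho=n^{-\gamma/2}$ and $\delta=\rho^{k+1}$. The vector $(J(\theta_j))_j$ has the law of $(z_j+\rho\zeta_j)_j$, where $(z_j)_j$ is Gaussian and the $\zeta_j$ are standard Gaussians, independent of it and of each other. On the event (10), some member of the net has modulus at most $\delta$ at all $n$ values. Conditioning on $(z_j)_j$ and using (11) bounds the probability by

$$2^{-n}\exp O(\log^{D+1}n),$$

which tends to $0$. ∎

**Note on the Measure.** Let $F_0$ be an encoding, $s>d+3$ an integer, and $X_k,Y_k$ independent standard Gaussian vectors in $\mathbb R^N$. In analogy with [8, Eq. 14], set

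$$F=F_0+\sum_{k\in\mathbb Z^d}(1+|k|)^{-s}\big(X_k\cos(k\cdot\theta)+Y_k\sin(k\cdot\theta)\big).$$

The series converges in $C^3$. With positive probability it is small enough in $C^1$ for $F$ to be an encoding.

To check Assumption G, take $n$ points in a small ball at mutual distances at least $1/(An)$. Let $\Lambda$ be a linear combination of the entries of $J$ at these points, with a unit coefficient vector. A sum of disjoint bumps gives a periodic $\psi$ with $\Lambda(\psi)=1$ and Sobolev norm $\|\psi\|_{H^s}\le n^A$. By Cauchy–Schwarz, $\operatorname{Var}\Lambda(F)\ge n^{-2A}/A$.

### 3.4 Proof of Theorem 3

Here $F$ is a proper injective local diffeomorphism of $\mathbb R^d$, hence a diffeomorphism. Suppose that rivals $\langle F^*_\sigma,\pi^*_\sigma,\ell^*\rangle$ with the same response distributions exist along a sequence $\sigma\to0$. We show that the bounded $C^1$ field

$$\alpha:=\nabla\log\pi+\tfrac12(\omega_{\ell^*}-\omega_\ell)$$

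is curl-free, contrary to the hypothesis.

**Step 1: The decoding function is a homeomorphism.** Write $f(y)=y+\sigma h(y)$ and

$$\rho_y(z)=\frac{\pi(y+\sigma z)}{\pi(y)}\exp\Big(-\frac{|F(y+\sigma z)-F(y)|^2}{2\sigma^2}\Big).$$

Then $h(y)$ minimizes $\Lambda_y=\ell*\rho_y$, or $\Lambda_y=-\log\rho_y$ for the MAP estimator. By (3), $|h(y)|<1$ for small $\sigma$.

Uniformly in $y$ and $\sigma$, the function $\rho_y$ lies between two multiples of Gaussian densities, and $|\nabla_y\rho_y|\le A(1+|z|^2)\rho_y$. For a convex loss, Section 3.1 then shows that $\Lambda_y$ is uniformly strongly convex on the unit ball. Its gradient there is uniformly Lipschitz in $y$. For the MAP estimator, both facts follow by differentiation, since the Hessian is $g+O(\sigma)$.

It follows that $h$ is unique and is Lipschitz with a constant independent of $\sigma$. For small $\sigma$, $f$ is the identity plus a contraction, hence a homeomorphism.

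**Step 2: The rival has the same encoding and decoder.** This step is a rigidity statement for maps that preserve normality; compare Ghosh [5]. Put $\psi(m)=\sigma^{-1}F(f^{-1}(\hat\theta^*(\sigma m)))$. The set $O=F^*(\mathbb R^d)/\sigma$ is connected, and it is open by invariance of domain. For $x=F^*(\theta)/\sigma$, equality of the response distributions gives

$$\psi(x+\varepsilon)\sim\mathcal N(\mu(x),I),\qquad\mu(x):=F(\theta)/\sigma.$$

Hence $\mu=\psi*\phi_I$ on $O$, and for every $\xi\in\mathbb R^d$,

$$\int e^{\xi\cdot\psi(m)}\phi_I(m-x)\,dm=e^{\xi\cdot\mu(x)+|\xi|^2/2}.$$

Both sides extend holomorphically to $O+i\mathbb R^d$. Since $|\phi_I(m-x-it)|=e^{|t|^2/2}\phi_I(m-x)$,

$$\xi\cdot\big(\operatorname{Re}\mu(x+it)-\mu(x)\big)\le|t|^2/2\quad\text{for all }\xi.$$

So $\operatorname{Re}\mu(x+it)=\mu(x)$, and expanding in $t$ gives $D^2\mu=0$. Write $\mu(x)=Rx+x_0$. By completeness of the Gaussian location family, $\psi(m)=Rm+x_0$ almost everywhere. Comparing covariances gives $RR^\top=I$.

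A rigid motion of the sensory space does not change posteriors. We may thus assume that $F^*=F$ and that $\hat\theta^*(F(y))=f(y)$ for almost every $y$. Put

$$k(a,\theta)=\exp\big(-|F(f^{-1}(a))-F(\theta)|^2/2\sigma^2\big).$$

By continuity, every $a\in\mathbb R^d$ is an optimal response under $\ell^*$ for the posterior proportional to $k(a,\theta)\pi^*_\sigma(d\theta)$.

**Step 3: A MAP rival.** Here $\pi_\sigma^*(a)k(a,a)\ge\pi_\sigma^*(\theta)k(a,\theta)$ for all $a,\theta$. So $\pi^*_\sigma>0$, and

$$\log\frac{k(a,\theta)}{k(a,a)}\le\log\frac{\pi^*_\sigma(a)}{\pi^*_\sigma(\theta)}\le\log\frac{k(\theta,\theta)}{k(\theta,a)}.$$

Letting $\theta\to a$ shows that $\log\pi^*_\sigma$ is $C^1$. By (3) and $\omega_{\ell^*}=-3\operatorname{tr}C$, its gradient is

$$\sigma^{-2}DF(a)^\top\big(F(a)-F(f^{-1}(a))\big)=gc+O(\sigma)=\alpha+O(\sigma).$$

Thus $\alpha$ is a uniform limit of gradients, and it is curl-free.

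**Step 4: A convex rival loss.** The rival prior cannot be differentiated, so we integrate its optimality condition against test fields. This is related in spirit to Brown's admissibility heuristic [3]. Let

$$w(\theta)=e^{-L\sqrt{1+|\theta|^2}},\qquad L=2(d+\|\alpha\|_\infty+1),$$

and let $V$ be a $C^2$ vector field with $|V|+|DV|+|D^2V|\le Aw$. Define

$$I(\theta)=\int V(\theta+\sigma z)\cdot\nabla\ell^*(z)\;k(\theta+\sigma z,\theta)\,dz.$$

At each $a$, the one-sided derivative of the rival's expected loss in the direction $V(a)$ is nonnegative. Integrate this over $a$, with the unnormalized posterior, and apply Fubini's theorem. As $\ell^*$ is differentiable almost everywhere, we get $\int I\,d\pi^*_\sigma\ge0$. Replacing $V$ by $-V$ gives $\int I\,d\pi^*_\sigma=0$.

By (3), $f^{-1}(\theta+\sigma z)=\theta+\sigma z-\sigma^2c(\theta)+O(\sigma^3(1+|z|))$. With $e_\theta(z)=e^{-g_\theta(z)/2}$, Taylor's theorem and the lower Lipschitz bound on $F$ give

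$$k(\theta+\sigma z,\theta)=e_\theta(z)\big(1+\sigma\,gc\cdot z-\tfrac\sigma2C(z,z,z)\big)+O\big(\sigma^2e^{-|z|^2/A}\big).$$

Also $w(\theta+\sigma z)\le w(\theta)e^{L|z|}$. Since $\nabla\ell^*$ is odd,

$$I/\sigma=\int\nabla\ell^*(z)\cdot\Big(DV\,z+\big(gc\cdot z-\tfrac12C(z,z,z)\big)V\Big)e_\theta(z)\,dz+O(\sigma w).$$

Now set

$$W(\theta)=\int(V(\theta)\cdot\nabla\ell^*(z))\,z\,e_\theta(z)\,dz=\sqrt{\det(2\pi\Sigma)}\;\Sigma H^*V.$$

Because $z\cdot\nabla_\theta e_\theta(z)=-C(z,z,z)e_\theta(z)$,

$$\operatorname{div}W=\int\nabla\ell^*(z)\cdot\big(DV\,z-C(z,z,z)V\big)e_\theta(z)\,dz.$$

Subtracting, and using (8) and (3), we obtain $I/\sigma=\operatorname{div}W+\alpha\cdot W+O(\sigma w)$.

The matrix taking $V$ to $W$ is bounded in $C^2$, and so is its inverse. Put $q_\sigma=\pi^*_\sigma/\int w\,d\pi^*_\sigma$. Then, for every $C^2$ field $W$ with $|W|+|DW|+|D^2W|\le Aw$,

$$\int(\operatorname{div}W+\alpha\cdot W)\,dq_\sigma=O(\sigma).\tag{12}$$

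**Step 5: Passing to the limit.** Take $W=-w\,\theta/\sqrt{1+|\theta|^2}$. The integrand in (12) is then at least $w$ for $|\theta|>1$, and at least $-Lw$ elsewhere. Since $\int w\,dq_\sigma=1$,

$$(L+1)\int_{|\theta|\le1}w\,dq_\sigma\ge1-O(\sigma).$$

So a subsequence of $q_\sigma$ converges vaguely to a nonzero, locally finite measure $q\ge0$. Applying (12) to compactly supported $W$ gives $\nabla q=\alpha q$ in the sense of distributions.

The mollifications $q_\eta$ of $q$ satisfy $|\nabla q_\eta|\le\|\alpha\|_\infty q_\eta$. They are therefore positive, with uniformly Lipschitz logarithms. Hence $q$ has a positive density with Lipschitz logarithm, and $\alpha=\nabla\log q$ is curl-free. ∎

### 3.5 Auxiliary Calculation: Proof of Lemma 1

Fix $\theta$, let $m=F(\theta)+\sigma\varepsilon$, and write $\hat\theta=\theta+\sigma h$. In the variable $z=(x-\theta)/\sigma$, the posterior is proportional to

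$$\rho(z)=\frac{\pi(\theta+\sigma z)}{\pi(\theta)}\exp\Big(-\frac12\Big|\frac{F(\theta+\sigma z)-F(\theta)}\sigma-\varepsilon\Big|^2\Big).$$

We write $O_\varepsilon$ for bounds whose constants are polynomial in $|\varepsilon|$.

**A Crude Bound.** The regularity assumptions give $\rho(z)\le Ae^{|\varepsilon|^2-|z|^2/A}$ and $\int\rho\ge e^{-|\varepsilon|^2}/A$. Every posterior moment of $z$ is therefore $O_\varepsilon(1)$. For a convex loss, Jensen's inequality and optimality give

$$\ell(h-\mathbb E[z\mid m])\le\mathbb E[\ell(h-z)\mid m]\le\mathbb E[\ell(z)\mid m].$$

As $\ell$ grows at least linearly, $h=O_\varepsilon(1)$. For the MAP estimator, the same follows from $\rho(h)\ge\rho(0)$. The event $|\varepsilon|>\log(1/\sigma)$ thus contributes less than any power of $\sigma$ to the moments, and we discard it.

**The Expansion.** Write $\varepsilon=DF\zeta+n$, with $n$ orthogonal to the range of $DF$. Then $\zeta\sim\mathcal N(0,\Sigma)$ is independent of $n$. Put $z=\zeta+Z$ and

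$$R(Z)=z\cdot\nabla\log\pi-\tfrac12(DF\,Z-n)\cdot D^2F(z,z).$$

Apply Taylor's theorem for $|Z|\le\log^2(1/\sigma)$, and the Gaussian bound on $\rho$ elsewhere. A constant multiple of $\rho$ then equals $\phi_\Sigma(Z)(1+\sigma R(Z))$, up to an error $O_\varepsilon(\sigma^2)$ in $L^1$ with any polynomial weight. The odd part of $R$ is $\beta\cdot Z-\frac12C(Z,Z,Z)$, where

$$\beta_k=\partial_k\log\pi-\tfrac12\,\partial_kF\cdot D^2F(\zeta,\zeta)+n\cdot D^2F(\zeta,e_k).$$

Let $x_1=\Sigma\big(\beta-\frac12(3\operatorname{tr}C+\omega_\ell)\big)$. For a convex loss and $|x|\le1$, (8) shows that the gradient of the expected loss at $\zeta+x$ is a positive multiple of

$$H(x-\sigma x_1)+O_\varepsilon(|x|^2+\sigma^2).$$

This points outward on a sphere of radius $O_\varepsilon(\sigma^2)$ about $\sigma x_1$. By convexity, every minimizer lies inside that sphere, so

$$h=\zeta+\sigma x_1+O_\varepsilon(\sigma^2).\tag{13}$$

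For the MAP estimator, stationarity reads $-gZ+\sigma\nabla R(Z)+O_\varepsilon(\sigma^2)=0$. Hence $Z=\sigma\Sigma\beta+O_\varepsilon(\sigma^2)$, which is again (13).

Setting $\varepsilon=0$ in (13) gives (3), and the covariance is immediate. Taking expectations gives (2), because

$$\tfrac12\Sigma^{ij}\,\partial_kF\cdot\partial_{ij}F+\tfrac32(\operatorname{tr}C)_k=\Sigma^{ij}\partial_ig_{jk}=-(g\operatorname{div}\Sigma)_k.\qquad∎$$

## 4 Motor Noise and Scope of the Results

### 4.1 Identifiability under Unknown Motor Noise

Here, we add to the response an independent, centered motor error with unknown covariance $\sigma^2S$. In [8], motor noise is removed by comparing two sensory noise levels. For $d\ge2$, one level generically suffices.

**Theorem 4.** *Let $F$ and the unnormalized $\log\pi$ be independent Gaussian fields satisfying Assumption G, with derivatives of orders 1 and 2 in the case of $\log\pi$. Almost surely, the following holds for all $\ell$ and $S$. If $\langle F,\pi,\ell,S\rangle$ is confounded on a ball with $\langle F^*,\pi^*,\ell^*,S^*\rangle$, then $S^*=S$ and the conclusions of Theorem 2 hold.*

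*Proof.* Equal covariances give $\Sigma^*=\Sigma+M$, where $M=S-S^*$ is constant. Equal biases and (2) give

$$(\Sigma+M)^{-1}\Sigma\big(\nabla\log\pi-\tfrac12\omega_\ell\big)+\tfrac12\omega^*=\nabla\log\pi^*,$$

where $\omega^*$ is computed from $\ell^*$ and the metric $(\Sigma+M)^{-1}$. The curl of the left side vanishes, and it is an analytic function of $(J,\nabla\log\pi,D^2\log\pi)$. By Lemma 3, it vanishes on an open set of these arguments.

Adding $\xi\xi^\top$ to $D^2\log\pi$ shows that $\xi\wedge(\Sigma+M)^{-1}\Sigma\xi=0$ for all $\xi$. So $M$ is a multiple of $\Sigma$ for an open set of $\Sigma$. As $d\ge2$, this forces $M=0$, and Theorem 2 applies. ∎

### 4.2 Scope

**Note on One Dimension.** For $d=1$, a MAP observer reproduces any increasing homeomorphism $f$ exactly at a given noise level. It suffices to take the possibly improper prior with

$$(\log\pi^*)'(a)=\sigma^{-2}F'(a)\big(F(a)-F(f^{-1}(a))\big).$$

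The obstruction behind Theorem 3 is thus absent for scalar stimuli.

**Note on a Fixed Inner Product.** The open set of $Q$ in Theorem 1(b) cannot be replaced by the single matrix $Q=I$. If $g$ is invariant under all orthogonal maps, then each $\omega_{\ell_{p,I}}$ is radial, hence a gradient, although (c) generally fails. We have not classified the confounding encodings for one fixed $Q$. Theorem 2 shows that they form a null set.

**Note on Stability.** Theorems 2 and 4 assert uniqueness. They do not bound the number of trials needed to estimate a nonparametric loss. Theorem 3 does not claim exact recovery of the prior at finite noise. For $p>2$ and a linear encoding, distinct priors can produce the same estimator [2].
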